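# The Neyman–Pearson Error Exponent of Parallel Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Neyman–Pearson error exponent of a parallel sensor network with i.i.d. observations and $m$-ary messages is determined without any moment assumption. For every pair of mutually absolutely continuous hypotheses and every test level $\alpha$, the upper limit of the finite-sample exponent equals $\max\{D_m,\;D_{m-1}+\nu/\log(1/\alpha)\}$. Here $D_j$ is the largest divergence attainable with $j$ messages, and $\nu$ is a tail coefficient of the log-likelihood ratio. It follows that Stein's lemma, and the optimality of identical quantizers in the exponent, hold for all sources when $\alpha\le 1/e$. At every higher level, identical quantizers can lose an exponential factor for infinitely many network sizes. For sources with a regular tail and $0<\nu<\infty$, the exponent with sequential feedback is also found, and is strictly larger at every level. The main converse rests on a new sharp inequality for compound Poisson sums.

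**Index Terms**—Distributed detection, quantization, error exponents, strong converse, feedback, heavy tails.

## I. INTRODUCTION

In a parallel detection system, $n$ sensors observe i.i.d. data $Y_1,\dots,Y_n$, whose common law is $P$ under $H_0$ and $Q$ under $H_1$. Sensor $i$ applies a quantizer $g_i$ and sends one of $m\ge2$ messages to a fusion center, which chooses between the hypotheses. Let $\beta_n^*(\alpha)$ be the least type II error probability attainable when the type I error probability is at most $\alpha$. Let $\beta_n^\circ(\alpha)$ be the same quantity when all sensors must use one quantizer. We study the exponents

$$e_n^*(\alpha)=-\tfrac1n\log\beta_n^*(\alpha),\qquad e_n^\circ(\alpha)=-\tfrac1n\log\beta_n^\circ(\alpha).$$

In centralized testing, Stein's lemma gives the exponent $D(P\|Q)$ for every source and every level. The distributed counterpart is due to Tsitsiklis [15]. Under a second-moment condition on $X=\log(dP/dQ)$, he showed that both exponents tend to $D_m$, the largest divergence at the output of an $m$-ary quantizer. This is the standard justification for designing large networks with identical sensors. Under further regularity conditions the two error probabilities agree up to a constant factor [3]. For recent work on identical policies, see [13].

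Chen and Papamarcou [2] discovered that the moment condition cannot simply be dropped. Their classification can be expressed through the number

$$\nu=\limsup_{t\to\infty}\,t\,P(X>t).\tag{1.1}$$

If $\nu=0$ the exponent is still $D_m$, and if $\nu=\infty$ it is infinite. For $0<\nu<\infty$ they proved [2, Theorem 4]

$$D_m\vee\frac{\nu}{\log(1/\alpha)}\;\le\;\limsup_{n\to\infty}e_n^*(\alpha)\;\le\;\frac{\nu'}{1-\alpha},\tag{1.2}$$

where $\nu'\ge D_m$ is finite. The exponent must therefore depend on the level. This case includes testing Cauchy against Laplace noise. The bounds (1.2) do not meet at any $\alpha$. They leave open whether $D_m$ is ever the right answer, and whether identical quantizers remain optimal.

Our main result is that for all $P$, $Q$, $m$ and $\alpha$,

$$\limsup_{n\to\infty}e_n^*(\alpha)=\limsup_{n\to\infty}e_n^\circ(\alpha)=D_m\vee\Big(D_{m-1}+\frac{\nu}{\log(1/\alpha)}\Big).\tag{1.3}$$

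The two terms correspond to two designs. In the first, all $m$ messages describe typical observations. In the second, exactly one message is reserved as an alarm, raised so rarely that the expected number of alarms in the network stays bounded. Graded alarms and mixtures of designs do not improve on (1.3).

The first term always prevails when $\alpha\le1/e$. Thus the theorem of [15] needs no moment condition at those levels. The constant $1/e$ is best possible: above it, there are sources for which $\beta_n^*/\beta_n^\circ$ is exponentially small infinitely often.

We give two extensions. Feedback is known not to improve the Neyman–Pearson exponent under moment conditions [9], [14]. When $tP(X>t)$ has a finite positive limit, we find the exponent with sequential feedback, and it exceeds (1.3) at every level. We also show that the threshold $1/e$ governs the converse to the coding theorem for arbitrary memoryless channels.

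The constant $1/e$ comes from the conjectures of Samuels [12] and Feige [5] on sums of independent nonnegative variables. Vlassis and Thomas [16] recently proved a conjecture of Gaffke [7], and Fu *et al.* [6] deduced Feige's $1/e$ conjecture from it. Ling [11] proved Samuels' conjecture; see also [8]. Combined with the reduction in Section II, those results would suffice for (1.3) when $m=2$ or $\alpha\le1/e$. In the remaining cases a bound on the mean gives only $D_m/\log(1/\alpha)$, which is too large. One has to exploit the fact that the different alarms of one sensor compete for the same tail of $X$. Theorem 1 does this, and is the main technical contribution.

Section II describes the model and reduces the large log-likelihood ratios to compound Poisson variables. Section III collects tools for the tail inequality of Section IV. Formula (1.3) is proved in Section V, the extensions in Section VI, and Section VII concludes. Appendix A proves two lemmas, and Appendix B gives the counterexample on identical quantizers.

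## II. GENERAL BACKGROUND

### A. Observational Model

As in [2], $P$ and $Q$ are mutually absolutely continuous. Nothing else is assumed. Unless otherwise indicated, probabilities and expectations involving the observations are computed under $H_0$. Logarithms are natural, and $\wedge$, $\vee$ denote minimum and maximum.

A $j$-ary quantizer $g$ maps $Y$ to a message $U\in\{1,\dots,j\}$, possibly with private randomization. Its output laws are $P_g$ and $Q_g$, and messages of probability zero are ignored. We write

$$X_g=\log\frac{P_g(U)}{Q_g(U)},\qquad D_j=\sup_{g\ j\text{-ary}}D(P_g\|Q_g).$$

In particular, $D_1=0$. Since $P(X_g\le -x)\le e^{-x}$, the negative part of $X_g$ has mean at most $1$ and second moment at most $2$.

Let $\Lambda_n=\sum_iX_{g_i}$ be the log-likelihood ratio at the fusion center. We use two standard consequences of a change of measure. The test that accepts $H_0$ when $\Lambda_n\ge x$ has type II error probability

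$$\beta\le e^{-x}.\tag{2.1}$$

Conversely, every test of level $\alpha$ satisfies, for all $x$,

$$\beta\ge e^{-x}\,[\,P(\Lambda_n\le x)-\alpha\,].\tag{2.2}$$

### B. The Tail Coefficient

**Lemma 1:** For every quantizer $g$, every real $x$ and every $u>0$,

$$(1-e^{-u})\,P(X_g\ge x)\le P(X>x-u).$$

*Proof:* The event $A=\{X_g\ge x\}$ has $Q(A)\le e^{-x}P(A)$. Hence $P(A\cap\{X\le x-u\})\le e^{x-u}Q(A)\le e^{-u}P(A)$. $\square$

Taking $u=\sqrt x$ gives

$$\limsup_{x\to\infty}\ \sup_g\ xP(X_g\ge x)\le\nu.\tag{2.3}$$

Given a $j$-ary quantizer $g$, let $g^t$ be the $(j+1)$-ary quantizer that sends an extra message, the *alarm*, if $X>t$, and otherwise acts as $g$. The alarm has log-likelihood ratio greater than $t$. As $t\to\infty$, the probabilities of the other messages tend to those of $g$ under both hypotheses. Their contribution to $X_{g^t}$ is therefore uniformly bounded for large $t$, and its mean tends to $D(P_g\|Q_g)$.

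**Lemma 2:** For all $j\ge1$, we have $D_{j+1}\ge D_j+\nu$. If $\nu<\infty$, then every $D_j$ is finite.

*Proof:* For the inequality, use $g^t$ along a sequence of $t$ attaining (1.1). For finiteness, note that a message with log-likelihood ratio $x>0$ contributes at most $xP(X_g\ge x)$ to the divergence, which is bounded by (2.3). $\square$

*Remark:* The case $j=1$, together with (2.3), shows that $\nu$ is the upper limit of the divergence of the binary quantizer with threshold $t$. It is thus the constant denoted by $\nu$ in [2].

### C. Staircases and Large Messages

For a finite measure $\Pi$ on $(0,\infty)$, let $\mathrm{CP}(\Pi)$ be the law of the sum of the points, or *jumps*, of a Poisson process with intensity $\Pi$.

A *staircase* is a finite sequence $a=(a_1<\dots<a_k)$ of positive numbers. We call $k\ge1$ its length, $a_k$ its top, and the other entries its lower steps. With $a_{k+1}=\infty$, define

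$$\Pi_a=\sum_{j=1}^k\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\delta_{a_j},\qquad\text{so that}\quad \Pi_a[a_j,\infty)=\frac1{a_j}.$$

Given a cutoff $K>0$, split $X_g=X_g'+R_g$, where $R_g=X_g\mathbf 1\{X_g>K\}$. Let $k(g)$ be the number of nonzero values of $R_g$. If $k(g)\ge1$, these values form a staircase $a(g)$.

**Lemma 3:** Let $\nu<\infty$, $0<\epsilon<1/2$ and $\bar\nu=\nu+\epsilon$. For every sufficiently large $K$, the following hold for all $m$-ary $g$.

i) $E[(X_g')^2]\le K^2+2$.

ii) $k(g)\le m-1$ and $E[X_g']\le D_{m-k(g)}+\epsilon$.

iii) If $k(g)\ge1$, then $R_g$ is stochastically dominated by $\mathrm{CP}(\bar\nu\,\Pi_{a(g)})$.

*Proof:* Part i) follows from the bound on the negative part of $X_g$.

For ii), by (2.3) we may assume that $p=P(X_g>K)\le\epsilon$. Among the messages with log-likelihood ratio at most $K$, some message $u$ has log-likelihood ratio at least $\log(1-p)\ge-1$. Merge into $u$ all messages with log-likelihood ratio above $K$. At most $m-k(g)$ messages remain, and the log-likelihood ratio of $u$ does not decrease. Hence $D_{m-k(g)}\ge E[X_g']-p$.

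For iii), if $K$ is large, then (2.3) gives

$$P(R_g\ge a_j)\le\frac{\nu+\epsilon/2}{a_j}\le1-e^{-\bar\nu/a_j}.$$

The right side is the probability that the compound Poisson variable has a jump of size at least $a_j$. $\square$

Lemma 2 and part ii) together give

$$E[X_g']\le D_{m-1}-(k(g)-1)\bar\nu+m\epsilon\qquad\text{if }k(g)\ge1.\tag{2.4}$$

Each large message after the first thus costs a sensor about $\bar\nu$ in mean. The converse must show that this cost is never recovered.

## III. COMPOUND POISSON SUMS: PRELIMINARIES

### A. A Sharpened Chernoff Bound

Let $\xi_0,\xi_1,\dots$ be i.i.d. exponential variables of mean one. For $z\in[0,\infty)^N$, put

$$\Gamma(z)=\Pr\Big(\sum_{i=1}^Nz_i\xi_i\le\sum_{i=0}^N\xi_i\Big).$$

We use the following result [16, Theorem 1], also stated in [6, Theorem 2.1].

**Vlassis–Thomas Theorem:** If $Z_1,\dots,Z_N$ are independent and nonnegative with $E[Z_i]\le1$, then $\Pr(\Gamma(Z_1,\dots,Z_N)\le p)\le p$ for all $p\in[0,1]$.

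The idea of combining this theorem with a convexity bound on $\Gamma$ is due to [6]. Comparing a log-concave tail with a tangent exponential is classical [1]. The new ingredient below is an exponential reweighting of the jumps.

**Lemma 4:** Let $S\sim\mathrm{CP}(\Pi)$, $\theta>0$ and $0<\lambda<1$. Then

$$E\big[e^{\theta(S-y)}\big]\le\lambda e^{1-\lambda}\quad\Longrightarrow\quad\Pr(S<y)\ge e^{-\lambda}.$$

*Proof:* The hypothesis forces $y>0$, so we may assume that $\Pi\ne0$. Put

$$c(x)=\frac{e^{\theta x}-1}{\theta},\qquad C=\int c\,d\Pi=\frac1\theta\log E[e^{\theta S}].\tag{3.1}$$

Fix $\lambda'\in(\lambda,1)$. Since $\lambda e^{1-\lambda}$ is strictly increasing on $(0,1)$, there is $C'>C$ with $e^{\theta(C'-y)}\le\lambda'e^{1-\lambda'}$.

Let $x_1,\dots,x_N\ge0$ have sum at least $y$, and let $W=\sum_ic(x_i)\xi_i$. Then

$$E[e^{-\theta W}]=\prod_i\frac1{1+\theta c(x_i)}\le e^{-\theta y}.$$

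The density of $W$ is log-concave, and hence so is its survival function. Write $\Pr(W>C')=e^{-\ell}$, and let $h>0$ be the hazard rate at $C'$. The tangent line to the logarithm of the survival function shows that $W$ is stochastically dominated by $C'+(\xi_0-\ell)/h$. With $u=\theta/h$, it follows that

$$\frac{e^{u\ell}}{1+u}\le e^{\theta C'}E[e^{-\theta W}]\le\lambda'e^{1-\lambda'}\le\frac{e^{u\lambda'}}{1+u}.$$

The last step is the inequality $r\le e^{r-1}$ at $r=\lambda'(1+u)$. Thus $\ell\le\lambda'$, that is,

$$\Pr(W\le C')\le1-e^{-\lambda'}.\tag{3.2}$$

For large $N$, let $J_1,\dots,J_N$ be i.i.d., with law $\Pi/N$ on $(0,\infty)$ and the remaining mass at $0$. The variables $Z_i=Nc(J_i)/C$ have mean one. On the event $\sum_iJ_i\ge y$, (3.2) gives

$$\Gamma(Z_1,\dots,Z_N)\le1-e^{-\lambda'}+\eta_N,\qquad\eta_N=\Pr\Big(\frac CN\sum_{i=0}^N\xi_i>C'\Big)\to0.$$

By the Vlassis–Thomas theorem, that event has probability at most $1-e^{-\lambda'}+\eta_N$. The law of $\sum_iJ_i$ tends to that of $S$ in total variation. Let $N\to\infty$, and then $\lambda'\downarrow\lambda$. $\square$

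One consequence is the Poisson form of Samuels' inequality, which also follows from [6] or [11]. For $y>0$,

$$\lambda=\int\Big(1\wedge\frac xy\Big)\Pi(dx)<1\quad\Longrightarrow\quad\Pr(S<y)\ge e^{-\lambda}.\tag{3.3}$$

To see this for $\lambda>0$, replace each jump $x$ by $x\wedge y$, which leaves the event $\{S<y\}$ unchanged. Take $e^{\theta y}=1/\lambda$. Convexity gives $\log E[e^{\theta S}]\le\lambda(e^{\theta y}-1)=1-\lambda$, so Lemma 4 applies.

### B. A Comparison Principle

Write $\nabla_xf(y)=f(y)-f(y-x)$. The next two lemmas are proved in Appendix A.

**Lemma 5:** Let $v>0$ and $S\sim\mathrm{CP}(\Pi)$. Let $F:[0,1]\times\mathbb R\to[0,1]$ vanish for $y\le0$. Suppose that on $y>0$ it is locally Lipschitz and that, off finitely many lines $y=\text{const}$, it is continuously differentiable with

$$\partial_tF+v\,\partial_yF\ge\int\nabla_xF(t,\cdot)(y)\,\Pi(dx).\tag{3.4}$$

Then $E[F(1,y+v-S)]\ge F(0,y)$ for all real $y$.

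**Lemma 6:** Let $A:(0,\infty)\to[0,\infty)$ be concave and nondecreasing. Let $f(y)=e^{-A(1/y)}$ for $y>0$, and $f(y)=0$ otherwise. Let $a$ be a staircase of length $k$, and let $f$ be differentiable at $y>0$.

i) The lower steps satisfy

$$\sum_{j<k}\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\nabla_{a_j}f(y)\le(k-1)f'(y)+\Big(\frac1y-\frac1{a_k}\Big)^+f(y).$$

ii) If $A(z)=Mz$ and $a_k\le M$, then $\int\nabla_xf(y)\,\Pi_a(dx)\le(k+1)f'(y)$.

## IV. THE TAIL INEQUALITY

**Theorem 1:** Consider finitely many staircases $a^{(i)}$, with lengths $k_i$ and weights $\mu_i>0$. Let

$$S\sim\mathrm{CP}\Big(\sum_i\mu_i\Pi_{a^{(i)}}\Big),\qquad\mu=\sum_i\mu_i,\qquad v=\sum_i\mu_i(k_i-1).$$

Then, for every $w>\mu$,

$$\Pr(S<v+w)\ge e^{-\mu/w}.\tag{4.1}$$

*Remark:* The bound is sharp for all lengths. Put the tops just above $w$, and let the lower steps tend to zero on widely separated scales. The lower jumps then add up to $v$ in probability, and the event in (4.1) becomes the absence of a top jump.

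*Proof:* Dividing all steps and weights by $\mu$ replaces $S$ by $S/\mu$. We may therefore assume that $\mu=1$ and $w>1$. Let $b_i$ be the top of $a^{(i)}$. We may split any staircase into two copies that share its weight, since this changes neither $S$ nor $v$. Steps 1 and 2 treat $w\le2$, and Steps 3–6 treat $w\ge2$.

*Step 1. Choice of a Cutoff:* Consider pairs $(B,I)$ such that $B\ge w$, $b_i\ge B$ for $i\in I$, and $b_i\le B$ for $i\notin I$. Put

$$\phi=\sum_{i\in I}\mu_i,\qquad\lambda=\frac1w-\frac\phi B<1.$$

We claim that there is such a pair with

$$\lambda\ge e^{-2},\qquad\text{and either } B=w\text{ or }\lambda=e^{-2}.\tag{4.2}$$

Start from $B=w$ and $I=\{i:b_i>w\}$. If $\lambda<e^{-2}$, increase $B$. Whenever $B$ meets a top $b_i$, hold $B$ fixed and move the weight $\mu_i$ gradually out of $I$. The value of $\lambda$ changes continuously, and equals $1/w\ge1/2$ once $I$ is empty. It therefore passes through $e^{-2}$.

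For $i\in I$, delete from $\Pi_{a^{(i)}}$ all steps of size at least $B$. If any step survives, reduce the mass of the last surviving step $a$ to $1/a-1/B$. The mass removed from $\Pi_{a^{(i)}}$ is at most $1/B$. Let $S^\circ$ be the compound Poisson variable with the remaining intensity. The removed jumps are independent of $S^\circ$, so

$$\Pr(S<v+w)\ge e^{-\phi/B}\Pr(S^\circ<v+w).\tag{4.3}$$

*Step 2. The Exponential Moment:* Let $s=\log(1/\lambda)\in(0,2]$, $\theta=s/B$ and $\gamma=(e^s-1)/s$. Let $c$ be as in (3.1). For $a<B$, the inequality $(r+1)!\ge2^r$ gives

$$\frac{c(a)}a=\sum_{r\ge0}\frac{(sa/B)^r}{(r+1)!}\le\frac1{1-a/B}.$$

Each surviving lower step $a$ is less than $B$ and has mass at most $\mu_i(1/a-1/B)$. It therefore contributes at most $\mu_i$ to the integral of $c$. Each surviving top contributes $\mu_ic(b_i)/b_i\le\mu_i\gamma$. Hence

$$
\begin{aligned}
\log E\big[e^{\theta(S^\circ-v-w)}\big]&\le\frac sB\,[\gamma(1-\phi)-w]\\
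&=1-\lambda-s-s\Big(\frac1w-\frac1B\Big)(\gamma-w).
\end{aligned}
$$

The equality uses $\phi/B=1/w-\lambda$ and $s\gamma\lambda=1-\lambda$. By (4.2), either $B=w$, or $\gamma=(e^2-1)/2>2\ge w$. In both cases the right side is at most $1-\lambda-s=\log(\lambda e^{1-\lambda})$. Lemma 4 gives $\Pr(S^\circ<v+w)\ge e^{-\lambda}$, and (4.3) yields (4.1).

*Step 3. Two Groups of Staircases:* Now let $w\ge2$. Order the staircases by decreasing top, and lay their weights end to end on $(0,1]$. Let $b(x)$ be the top at position $x$, and let $M=\sup\{x:b(x)\ge x\}\in(0,1]$. Splitting at position $M$ gives a new index set $I$ with

$$\sum_{i\in I}\mu_i=M,\qquad b_i\ge M\ \ (i\in I),\qquad b_i\le M\ \ (i\notin I).$$

Write $S=T+L+S'$ as a sum of independent parts. Here $T$ collects the top jumps of the staircases in $I$, $L$ their lower jumps, and $S'$ all jumps of the other staircases.

*Step 4. The Top Jumps:* Let $A(z)=\sum_{i\in I}\mu_i(z\wedge b_i^{-1})$, a concave nondecreasing function. Then

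$$\Pr(T<y)\ge e^{-A(1/y)}\qquad\text{for all }y>0.\tag{4.4}$$

If $y\le M$, every jump of $T$ is at least $y$, and equality holds. If $y>M$, then $A(1/y)\le M/y<1$, and (3.3) applies.

*Step 5. The Lower Jumps:* Let $v_I=\sum_{i\in I}\mu_i(k_i-1)$. For $y>0$, define

$$F(t,y)=\exp\{-tA(1/y)-(1-t)M/y\},$$

and set $F=0$ for $y\le0$. Each $F(t,\cdot)$ has the form required in Lemma 6, and

$$\partial_tF=\sum_{i\in I}\mu_i\Big(\frac1y-\frac1{b_i}\Big)^+F.$$

Summing Lemma 6 i) with the weights $\mu_i$ gives (3.4) for $L$, with drift $v_I$. By (4.4) and Lemma 5, for $y>0$,

$$\Pr(T+L<y+v_I)\ge E[F(1,y+v_I-L)]\ge e^{-M/y}.\tag{4.5}$$

If $v_I=0$, then $L=0$, and (4.5) follows directly from (4.4).

*Step 6. Conclusion:* Let $f(y)=e^{-M/y}$ for $y>0$, and $f(y)=0$ otherwise. Let $v'=\sum_{i\notin I}\mu_i(k_i+1)$. If $v'>0$, Lemma 6 ii) gives (3.4) for $S'$, with drift $v'$ and $F(t,y)=f(y)$. By (4.5) and Lemma 5,

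$$\Pr(S<y+v_I+v')\ge E[f(y+v'-S')]\ge f(y).$$

If $v'=0$, this is just (4.5). Now $v_I+v'=v+2(1-M)$. Take $y=wM$. Then $f(y)=e^{-1/w}$, and $y+2(1-M)\le w$ because $w\ge2$. This proves (4.1). $\square$

## V. NEYMAN–PEARSON TESTING: MAIN RESULT

**Theorem 2:** For all mutually absolutely continuous $P$ and $Q$, all $m\ge2$ and all $\alpha\in(0,1)$,

$$\limsup_{n\to\infty}e_n^*(\alpha)=\limsup_{n\to\infty}e_n^\circ(\alpha)=\mathcal E(\alpha),\qquad\mathcal E(\alpha)=D_m\vee\Big(D_{m-1}+\frac\nu{\log(1/\alpha)}\Big).$$

Both sequences converge if $\mathcal E(\alpha)=D_m$, or if $tP(X>t)$ converges.

*Proof:* Note that $e_n^\circ\le e_n^*$.

*i) Lower Bound:* Stein's lemma, applied to a fixed quantizer, gives $\liminf_ne_n^\circ(\alpha)\ge D_m$. By Lemma 2, this proves the theorem if $\nu=\infty$. It also gives the lower bound if $\nu=0$.

Let $0<\nu<\infty$. Fix $\lambda>\log(1/\alpha)$, $\epsilon>0$ and an $(m-1)$-ary quantizer $g$. By (1.1), there is a sequence of pairs $(n,t)$ tending to infinity with

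$$nP(X>t)\to\lambda,\qquad t/n\to\nu/\lambda.$$

If $tP(X>t)$ converges, we can use every $n$, with $t=n\nu/\lambda$.

Let all sensors use $g^t$. By Chebyshev's inequality, the messages other than alarms contribute at least $n[D(P_g\|Q_g)-\epsilon]$ to $\Lambda_n$, with probability tending to one. The probability of no alarm tends to $e^{-\lambda}<\alpha$. So the test with threshold $n[D(P_g\|Q_g)-\epsilon]+t$ eventually has level $\alpha$. By (2.1), its exponent is asymptotically at least $D(P_g\|Q_g)-\epsilon+\nu/\lambda$. Optimizing over $g$, $\epsilon$ and $\lambda$ gives the lower bound.

*ii) Upper Bound:* Let $\nu<\infty$. Fix $0<\lambda<1\wedge\log(1/\alpha)$, and take $\epsilon$, $\bar\nu$ and $K$ as in Lemma 3. Consider arbitrary quantizers $g_1,\dots,g_n$, numbered so that $k_i=k(g_i)\ge1$ exactly for $i\le N$.

By Lemma 3 iii) and independence, $\sum_iR_{g_i}$ is stochastically dominated by the variable $S$ of Theorem 1, with $N$ staircases of weight $\bar\nu$. Taking $w=N\bar\nu/\lambda$ gives

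$$P\Big(\sum_iR_{g_i}\le\bar\nu\sum_{i\le N}(k_i-1)+\frac{N\bar\nu}\lambda\Big)\ge e^{-\lambda}.\tag{5.1}$$

This also holds trivially if $N=0$. By Lemma 3, (2.4) and Chebyshev's inequality,

$$\sum_iX_{g_i}'\le(n-N)D_m+ND_{m-1}-\bar\nu\sum_{i\le N}(k_i-1)+(m+1)\epsilon n\tag{5.2}$$

except with probability at most $(K^2+2)/(\epsilon^2n)$.

The terms involving the $k_i$ cancel when the two estimates are added. With probability at least $e^{-\lambda}-o(1)$, uniformly in the quantizers,

$$\frac{\Lambda_n}n\le\Big[D_m\vee\Big(D_{m-1}+\frac{\bar\nu}\lambda\Big)\Big]+(m+1)\epsilon.$$

Since $e^{-\lambda}>\alpha$, (2.2) shows that the right side bounds $\limsup_ne_n^*(\alpha)$. Let $\epsilon\downarrow0$ and $\lambda\uparrow1\wedge\log(1/\alpha)$. The resulting bound equals $\mathcal E(\alpha)$, because $D_{m-1}+\nu\le D_m$. $\square$

For $0<\nu<\infty$, put $\Delta=D_m-D_{m-1}$. The function $\mathcal E$ is constant up to the critical level

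$$\alpha_m=e^{-\nu/\Delta}$$

and strictly increasing beyond it. Lemma 2 says that $\Delta\ge\nu$, so $\alpha_m\ge1/e$. This gives the following.

**Corollary 1:** For every source, every $m\ge2$ and every $\alpha\le1/e$,

$$\lim_{n\to\infty}e_n^*(\alpha)=\lim_{n\to\infty}e_n^\circ(\alpha)=D_m.$$

The constant cannot be improved. For every $m\ge2$ and $\alpha>1/e$, Appendix B gives a source and a constant $c>0$ such that $\beta_n^*(\alpha)\le e^{-cn}\beta_n^\circ(\alpha)$ for infinitely many $n$. By Theorem 2, this cannot hold for all large $n$ when $\nu<\infty$.

The existence of the exponent as a limit was also left undecided in [2].

**Corollary 2:** Let $\nu<\infty$. Then $e_n^*(\alpha)$ converges for every $\alpha\in(0,1)$ if and only if $tP(X>t)$ converges.

*Proof:* Sufficiency is part of Theorem 2. For necessity, suppose that $tP(X>t)\to\nu_0<\nu$ along some sequence of $t$. Choose $\eta>0$ with $(1+\eta)(\nu_0+\eta)<\nu$. For small fixed $\rho>0$, let $x=t+\sqrt t$ and $n=\lfloor\rho x\rfloor$.

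By Lemma 1, the probability that some $X_{g_i}\ge x$ is at most $\rho\nu_0+o(1)$. The variables $X_{g_i}^+\mathbf 1\{X_{g_i}<x\}/x$ lie in $[0,1]$, and their means add up to at most $\rho(D_m+1)$. By the Chernoff bound, their sum exceeds $1+\eta$ with probability at most $[e\rho(D_m+1)]^{1+\eta}$. This is less than $\eta\rho/2$ for small $\rho$.

Take $\alpha=1-\rho(\nu_0+\eta)$. Then (2.2) gives

$$\liminf_{n\to\infty}e_n^*(\alpha)\le\frac{1+\eta}\rho=\frac{(1+\eta)(\nu_0+\eta)}{1-\alpha}.$$

For small $\rho$, this is less than $\nu/\log(1/\alpha)\le\mathcal E(\alpha)$. $\square$

*Example:* Let $P$ be standard Cauchy, and let $Q$ have density $e^{-|y|}/2$. Then $X=|Y|-\log(1+Y^2)+\log(2/\pi)$, and $tP(X>t)\to2/\pi$. The exponent exists at every level and equals

$$D_m\vee\Big(D_{m-1}+\frac{2}{\pi\log(1/\alpha)}\Big).$$

Theorem 2 also settles the status of (1.2). Its lower bound is exact for $m=2$. For $m\ge3$, it is exact precisely when $\alpha\le\alpha_m$. Its upper bound is never attained.

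## VI. TWO EXTENSIONS

### A. Sequential Feedback

Suppose that sensor $i$ may choose $g_i$ after hearing the first $i-1$ messages. The log-likelihood ratio of the messages is still $\Lambda_n=\sum_iX_{g_i}$. Let $e_n^{\rm f}(\alpha)$ be the optimal finite-sample exponent.

**Theorem 3:** If $0<\nu<\infty$, then for all $\alpha\in(0,1)$,

$$\limsup_{n\to\infty}e_n^{\rm f}(\alpha)\le D_{m-1}+\frac\Delta{1-\alpha^{\Delta/\nu}}.\tag{6.1}$$

If $tP(X>t)\to\nu$, then $e_n^{\rm f}(\alpha)$ converges to the right side of (6.1).

Since $1-e^{-u}<1\wedge u$ for $u>0$, this value strictly exceeds $\mathcal E(\alpha)$ at every level.

*Proof:* The right side of (6.1) is $D_m+z_0$, where $[z_0/(z_0+\Delta)]^{\nu/\Delta}=\alpha$.

*i) Lower Bound:* We use a form of bold play [4]. Fix $0<z<z_0$. Choose an $(m-1)$-ary quantizer $g$ and an $m$-ary quantizer $\tilde g$, with divergences within $\epsilon$ of $D_{m-1}$ and $D_m$. Until the first alarm, sensor $i$ uses $g^{t_i}$ with $t_i=nz+i\Delta$. After it, all sensors use $\tilde g$. The probability of no alarm tends to

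$$\exp\Big\{-\int_0^1\frac{\nu\,ds}{z+s\Delta}\Big\}=\Big(\frac z{z+\Delta}\Big)^{\nu/\Delta}<\alpha.$$

The contributions of the other messages are uniformly bounded. Their sum is therefore within $\epsilon n$ of the sum of their conditional means, with probability tending to one. On that event, and for large $n$, an alarm at sensor $i$ gives

$$\Lambda_n\ge iD_{m-1}+t_i+(n-i)D_m-3\epsilon n=n(D_m+z-3\epsilon).$$

Apply (2.1), and let $\epsilon\downarrow0$ and $z\uparrow z_0$.

*ii) Upper Bound:* Use Lemma 3, and put $\bar\Delta=\Delta+\epsilon\ge\bar\nu$. For $\tau\ge0$, let

$$V_\tau(y)=\Big(\frac y{y+\bar\Delta\tau}\Big)^{\bar\nu/\bar\Delta}\quad(y>0),\qquad V_\tau(y)=0\quad(y\le0).$$

This function is nondecreasing in $y$ and has the form required in Lemma 6. Moreover, $V_\tau(y)/y$ is nonincreasing on $y>0$, so $b^{-1}\nabla_bV_\tau(y)\le(b^{-1}\wedge y^{-1})V_\tau(y)$. Adding this to Lemma 6 i) gives

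$$\int\nabla_xV_\tau(y)\,\Pi_a(dx)\le(k-1)\,\partial_yV_\tau(y)+\frac{V_\tau(y)}y.$$

Direct differentiation gives $\bar\Delta\,\partial_yV_\tau-\partial_\tau V_\tau=\bar\nu V_\tau/y$.

Let $v(g)=\bar\Delta+(k(g)-1)\bar\nu$ if $k(g)\ge1$, and $v(g)=0$ otherwise. For $\tau\ge1$, we obtain

$$E[V_{\tau-1}(y+v(g)-R_g)]\ge V_\tau(y).$$

For $k(g)\ge1$, this follows from Lemma 5 with $F(t,y)=V_{\tau-t}(y)$, together with Lemma 3 iii). For $k(g)=0$, it is immediate. Applying it conditionally at each sensor gives, for $z>0$,

$$P\Big(\sum_iR_{g_i}<nz+\sum_iv(g_i)\Big)\ge V_n(nz)=\Big(\frac z{z+\bar\Delta}\Big)^{\bar\nu/\bar\Delta}.\tag{6.2}$$

By Lemma 3 ii) and (2.4), $E[X_g']+v(g)\le D_m+(m+1)\epsilon$ for every $g$. Chebyshev's inequality for martingale differences then gives

$$\sum_i[X_{g_i}'+v(g_i)]\le n[D_m+(m+2)\epsilon]$$

with probability tending to one, uniformly over strategies. If $z>z_0$ and $\epsilon$ is small, the right side of (6.2) exceeds $\alpha$. By (2.2), the upper limit of the exponent is at most $D_m+z+(m+2)\epsilon$. Let $\epsilon\downarrow0$ and $z\downarrow z_0$. $\square$

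### B. Arbitrary Experiments and Channels

The level $1/e$ is not special to quantizers. The next result requires only (3.3).

**Theorem 4:** Let $\lambda_\alpha=1\wedge\log(1/\alpha)$.

i) If $D(P_i\|Q_i)\le D<\infty$ for all $i$, then the upper limit of the level-$\alpha$ exponent for testing $\prod_{i\le n}P_i$ against $\prod_{i\le n}Q_i$ is at most $D/\lambda_\alpha$.

ii) Consider a stationary memoryless channel with arbitrary alphabets, no input constraint and finite capacity $\mathsf C$. Codes with average error probability at most $\alpha$ have asymptotic rate at most $\mathsf C/\lambda_\alpha$. In particular, no rate above capacity is achievable with $\alpha\le1/e$. The factor $1/\lambda_\alpha$ is best possible.

*Proof:* i) Fix $0<\lambda<\lambda_\alpha$ and $\epsilon>0$. Split the $i$th log-likelihood ratio at $K$ into $X_i'+R_i$. Then $p_i=\Pr(R_i>0)\le(D+1)/K$. For large $K$, the log-sum inequality gives $E[X_i']\ge(1-p_i)\log(1-p_i)\ge-\epsilon$.

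For large $K$, moreover, $R_i$ is dominated by the compound Poisson variable whose intensity is $1+\epsilon$ times the law of $R_i$ on $(0,\infty)$. By (3.3) and Chebyshev's inequality, with probability at least $e^{-\lambda}-o(1)$,

$$\Lambda_n\le\sum_i(E[X_i']+\epsilon)+\frac{1+\epsilon}\lambda\sum_iE[R_i]\le x_n,\qquad x_n=\frac{(1+\epsilon)(D+\epsilon)n}\lambda.$$

The estimate is uniform in the pairs $(P_i,Q_i)$. Now apply (2.2).

ii) By Kemperman's theorem [10], a channel $W$ of finite capacity has an output law $Q$ with $D(W_x\|Q)\le\mathsf C$ for every input $x$. Apply the preceding estimate to each codeword of a code of size $J$. The probability of decoding correctly while $\Lambda_n\le x_n$ is at most $e^{x_n}/J$. Hence $e^{-\lambda}-o(1)\le\alpha+e^{x_n}/J$, which gives the bound.

For $\alpha\le1/e$, sharpness follows from the coding theorem. For $\alpha>1/e$, take as inputs the pairs $(k,j)$ with $k\ge k_0\ge2$ and $1\le j\le2^k$. Such an input is received intact with probability $1/k$ and is otherwise erased. Consider the output law with mass $2^{-k}/[k(k+1)]$ at $(k,j)$ and mass $1-1/k_0$ at the erasure. It shows that $\mathsf C\le\log2+o(1)$ as $k_0\to\infty$. Repeating an input with $k=\lfloor n/\lambda\rfloor$ gives asymptotic rate $(\log2)/\lambda$, with error probability tending to $e^{-\lambda}$. Let $\lambda\downarrow\log(1/\alpha)$. $\square$

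## VII. CONCLUDING REMARKS

Theorem 2 completes the classification begun in [2]. The upper limit of the exponent depends on the source only through $D_m$, $D_{m-1}$ and $\nu$. At levels up to $1/e$, a designer can always use identical quantizers chosen to maximize divergence. Above the critical level $\alpha_m$, one message should be set aside for an alarm.

Two questions remain when $tP(X>t)$ oscillates. We have not determined the lower limit of $e_n^*(\alpha)$ for $\alpha>\alpha_m$, and (6.1) is then only an upper bound. Appendix B indicates that the answers depend on where the tail of $X$ is concentrated.

## APPENDIX A

### Proof of Lemma 5

We may assume that $y>0$. Let $S_t$ be a compound Poisson process with $S_1=S$. Let $Z_t=y+vt-S_t$ until this quantity first becomes nonpositive, and let $Z_t=0$ from then on.

Before that time, $Z_t$ increases at the rate $v>0$ between its finitely many jumps. On each such interval, $F(t,Z_t)$ is absolutely continuous, with derivative $\partial_tF+v\,\partial_yF$ almost everywhere. The compensation formula for the jumps gives

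$$E[F(1,Z_1)]-F(0,y)=E\int_0^1\mathbf 1\{Z_t>0\}\Big[\partial_tF+v\,\partial_yF-\int\nabla_xF\,\Pi(dx)\Big](t,Z_t)\,dt.$$

The right side is nonnegative by (3.4). Finally, $F(1,y+v-S)\ge F(1,Z_1)$ because $F\ge0$. $\square$

### Proof of Lemma 6

i) Put $z=1/y$, so that $f'(y)=z^2A'(z)f(y)$. For $a<y$, the concavity of $A$ and the inequality $1-e^{-u}\le u$ give

$$\nabla_af(y)\le f(y)A'(z)\Big(\frac1{y-a}-z\Big)=\frac{f'(y)}{1/a-z}.\tag{A.1}$$

The $j$th coefficient in the sum is the length of the interval $(1/a_{j+1},1/a_j)$. Divide this interval at $z$.

The part above $z$ is empty unless $a_j<y$, and then has length at most $1/a_j-z$. By (A.1), it contributes at most $f'(y)$.

The parts below $z$ are disjoint subsets of $(1/a_k,z)$. Since $\nabla_{a_j}f(y)\le f(y)$, together they contribute at most $(z-1/a_k)^+f(y)$.

ii) We claim that for $0<a\le M$,

$$\nabla_af(y)\le\frac{a\,f'(y)}{1-a/(2M)}.\tag{A.2}$$

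By scaling, assume that $M=1$, so that $f'(y)=f(y)/y^2$. If $y\le a$, then $y^2\le a$, and (A.2) follows from $\nabla_af(y)=f(y)$. If $y>a$, apply $1-e^{-u}\le2u/(2+u)$ with $u=a/[y(y-a)]$:

$$\frac{\nabla_af(y)}{f(y)}\le\frac{2a}{2y(y-a)+a}=\frac{2a}{(2-a)y^2+a(y-1)^2}\le\frac a{(1-a/2)y^2}.$$

This proves (A.2). A lower step $a$ has mass at most $(1-a/M)/a$, and so contributes at most $f'(y)$. The top contributes at most $2f'(y)$. $\square$

## APPENDIX B

### A Counterexample to the Optimality of Identical Quantizers for $\alpha>1/e$

Fix $m\ge2$ and $\alpha>1/e$. Let $t_1=r\ge2$ and $t_{j+1}=t_j^3$. On the observation space $\{0,1,2,\dots\}$, put

$$P(j)=1/t_j,\qquad Q(j)=e^{-t_j}/t_j\qquad(j\ge1),$$

with the remaining masses at $0$. Then $X(j)=t_j$ for $j\ge1$, $X(0)<0$, and $\nu=1$. Also, $P(X>0)\le2/r$, and $tP(X>t)\le r/(r-1)$ for all $t>0$.

We first show that $\Delta\to1$ as $r\to\infty$. For $x\ge\sqrt r$, Lemma 1 with $u=\sqrt x$ gives $xP(X_g\ge x)\le1+o(1)$, uniformly in $x$ and $g$. For $0<x<\sqrt r$, the choice $u=x$ gives $xP(X_g\ge x)\le2(1+\sqrt r)/r$. At most $m-1$ messages have a positive log-likelihood ratio, so $D_m\le m-1+o(1)$. By Lemma 2, $D_{m-1}\ge m-2$ and $\Delta\ge1$, which proves the claim.

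Fix $r$ with $\Delta\log(1/\alpha)<1$. Then choose $\lambda$ and $\rho$ such that

$$\log(1/\alpha)<\lambda<\rho,\qquad\lambda\Delta<1,\qquad(1+\rho)e^{-\rho}>\alpha.$$

We consider $n=\lfloor\rho t_j\rfloor$ as $j\to\infty$.

*Two Groups of Sensors:* Let $\lfloor\lambda t_j\rfloor$ sensors use $g^{t_j-1}$, where $g$ is a nearly optimal $(m-1)$-ary quantizer. Let the others use a nearly optimal $m$-ary quantizer. The probability of no alarm tends to $e^{-\lambda}<\alpha$. As in the proof of Theorem 2,

$$\liminf_{j\to\infty}e_n^*(\alpha)\ge D_m+\frac{1-\lambda\Delta}\rho=D_{m-1}+\frac1\rho+\Big(1-\frac\lambda\rho\Big)\Delta.\tag{B.1}$$

*Identical Sensors:* Let all sensors use a quantizer $g$, which may depend on $n$. Take $K=2t_{j-1}$, so that $K^2=o(n)$. Lemma 1 with $u=t_{j-1}$ gives, uniformly in $g$,

$$nP(X_g>K)\le\rho+o(1),\qquad nP(X_g\ge t_j+t_{j-1})=o(1).$$

If $k(g)=0$, Lemma 3 gives $\Lambda_n\le n(D_m+2\epsilon)$ with probability tending to one.

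If $k(g)\ge1$, then with probability at least $(1+\rho)e^{-\rho}-o(1)$, at most one sensor reports a value above $K$, and no value reaches $t_j+t_{j-1}$. By Lemma 3, we then have $\Lambda_n\le n(D_{m-1}+2\epsilon)+t_j+t_{j-1}$, outside an event of vanishing probability.

Since $(1+\rho)e^{-\rho}>\alpha$, (2.2) yields

$$\limsup_{j\to\infty}e_n^\circ(\alpha)\le D_m\vee\Big(D_{m-1}+\frac1\rho\Big).\tag{B.2}$$

The two expressions in (B.1) show that its right side strictly exceeds both terms in (B.2). Hence there is $c>0$ such that $\beta_n^*(\alpha)\le e^{-cn}\beta_n^\circ(\alpha)$ for $n=\lfloor\rho t_j\rfloor$ and all large $j$. $\square$
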